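\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{fullpage}
\usepackage[nottoc,numbib]{tocbibind}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{On sums of gamma variables and the tail estimate\\
for Gaussian quadratic forms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the tail estimate of Berschneider and
B\"ottcher: from $1.5365$ on, the tail of a Gaussian quadratic form with mean
one and coefficients in $[0,\alpha]$ lies below the tail of
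$\alpha\chi^2(1/\alpha)$. First we show that the tail of a sum of gamma
variables with given means is maximized when all scales agree. Next we show
that the estimate needs to be checked at one point only. Finally we check it at
the point where the tails of $\chi^2(1)$ and $\frac12\chi^2(2)$ meet. The
inequality of Sz\'ekely and Bakirov is obtained as a special case, and
numerical work is needed only to locate this point.
\end{abstract}

\tableofcontents

\section{Introduction}

Under the hypothesis of independence, the test statistics of distance
covariance \cite{SRB} and distance multivariance \cite{BKS} converge in law to
Gaussian quadratic forms, whose coefficients are usually unknown. Berschneider
and B\"ottcher \cite[Theorem 2.1]{BB} gave a general estimate for this
situation. Let $Z_i$ be independent standard normal variables and let $Y_r$ be
chi-squared with $r>0$ degrees of freedom. If $0\le\alpha_i\le\alpha\le1$ and
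$\sum_i\alpha_i=1$, then
\begin{equation}\label{eq:intro}
 \Prob\Bigl(\sum_{i\in\N}\alpha_iZ_i^2\ge x\Bigr)
 \le\Prob\bigl(\alpha Y_{1/\alpha}\ge x\bigr)\qquad\text{for }x\ge1.5365.
\end{equation}
This theorem is our subject. The moment formulas in the later sections of
\cite{BB} are independent of it and are not treated here.

The case $\alpha=1$ is due to Sz\'ekely and Bakirov \cite{SB}. In \cite{BB} the
existence of some threshold is deduced from Zolotarev's asymptotics \cite{Zo}.
For the value $1.5365$ the reader is asked to repeat the long proof of
\cite[Theorem 1]{SB} with an additional constraint. This leaves an inequality
in three real parameters, which is checked only numerically. We know of no
other proof. For integer $1/\alpha$ and $x>2$ the estimate follows from
Bakirov's majorization theorem \cite{Ba}; see also Bock et al.\ \cite{BDHP} and
Roosta-Khorasani and Sz\'ekely \cite{RS}. Hallman \cite{Ha} studies the same
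comparison for sums of gamma variables with arbitrary shapes and leaves the
threshold as a conjecture.

Our proof of \eqref{eq:intro}, see Theorem \ref{thm:tail}, rests on two
statements about a sum $X$ of independent gamma variables with $\E X=1$ and all
scales at most $\theta$. Let $G_u$ be gamma distributed with mean one and scale
$u$.
\begin{itemize}
\item For each $x>0$ there is $u\le\theta$ with
 $\Prob(X\ge x)\le\Prob(G_u\ge x)$, see Proposition \ref{prop:extremal}. We let
 each summand change its scale while keeping its mean. Then first derivatives
 identify the maximizer, and it is a single gamma variable. The extremal forms
 with two different coefficients, which cause the numerical step in \cite{BB},
 do not arise.
\item The quotient $\Prob(X\ge x)/\Prob(G_\theta\ge x)$ is non-increasing for
 $x\ge1$, see Proposition \ref{prop:ratio}. Thus one value of $x$ suffices, and
 neither tail asymptotics nor a study of crossing points is required.
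\end{itemize}
Both follow from the fact that an exponential average of a unimodal function
has a single peak as a function of the scale. The same fact orders the tails of
the $G_u$, which settles $\alpha\le\frac12$. For $\alpha>\frac12$ it reduces
the claim to forms with two terms, and these have an explicit density.

Several tools are borrowed. The fact just mentioned is an instance of variation
diminishing \cite{Ka}, and a related statement on modes is
\cite[Lemma 6]{RS}. Differentiating in a coefficient by adding an exponential
variable, and using unimodality to limit the number of different coefficients
at an extremum, is the method of \cite{SB}. The passage to arbitrary shapes
appears in \cite{Ha}, and the substitution in Corollary \ref{cor:peaked} is
used by Pinelis \cite{Pi}. Unimodality of gamma sums is contained in a theorem
of Wolfe \cite{Wo}. Everything that we use from these sources is proved below.

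\section{Sums of gamma variables}

A \textbf{gamma sum} is a random variable $X=\sum_{i=1}^nu_i\xi_i$, where the
$\xi_i$ are independent with densities $y^{a_i-1}e^{-y}/\Gamma(a_i)$ on
$(0,\infty)$. Its summands have \textbf{scales} $u_i>0$, \textbf{shapes}
$a_i>0$ and means $m_i:=a_iu_i$. The variable $G_u$ has one summand, with scale
$u$ and shape $1/u$.

Set $A:=\sum_ia_i$ and let $(D_1,\dots,D_n)$ be Dirichlet distributed with
parameters $a_1,\dots,a_n$. Written as an integral over the simplex, the
density of $X$ is
\begin{equation}\label{eq:density}
 f(x)=\frac{x^{A-1}}{\Gamma(A)\prod_iu_i^{a_i}}\;
 \E\exp\Bigl(-x\sum_i\frac{D_i}{u_i}\Bigr),\qquad x>0,
\end{equation}
and $f=0$ on $(-\infty,0]$. For $x>0$ it is positive, analytic in
$(x,u_1,\dots,u_n)$ and jointly continuous in $x$ and all parameters. Adding to
$X$ an independent exponential variable with mean $v>0$ gives another gamma
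sum, with density
\begin{equation}\label{eq:fv}
 f_v(x):=\frac1v\int_0^\infty f(x-t)e^{-t/v}\,dt .
\end{equation}
The part $t>x/2$ contributes at most $v^{-1}e^{-x/(2v)}$. Hence
$f_v(x)\to f_0(x):=f(x)$ as $v\downarrow0$, locally uniformly in $x>0$ and in
the parameters.

\begin{lemma}[Basic identities]\label{lem:identities}
For $x>0$,
\begin{align}
 xf(x)&=\sum_im_if_{u_i}(x),&
 (xf(x))'&=\sum_ia_i\bigl(f(x)-f_{u_i}(x)\bigr),\label{eq:x}\\
 \frac{\partial}{\partial u_i}\Prob(X\ge x)&=a_if_{u_i}(x),&
 \frac{\partial}{\partial a_i}\Prob(X\ge x)&=\int_0^{u_i}f_v(x)\,dv.
 \label{eq:par}
\end{align}
\end{lemma}

\begin{proof}
The Laplace transforms of $f$, $f_v$ and $x\mapsto\Prob(X\ge x)$ are
$L(s)=\prod_i(1+u_is)^{-a_i}$, $L/(1+vs)$ and $(1-L)/s$. They satisfy
\[
 -L'=\sum_i\frac{m_iL}{1+u_is},\qquad
 \frac{\partial}{\partial u_i}\frac{1-L}{s}=\frac{a_iL}{1+u_is},\qquad
 \frac{\partial}{\partial a_i}\frac{1-L}{s}=\int_0^{u_i}\frac{L}{1+vs}\,dv.
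\]
The first equation gives the first identity in \eqref{eq:x}, and the second
identity follows since $vf_v'=f-f_v$. Integrate the other two equations over an
interval of the respective parameter. Tonelli's theorem and uniqueness of
Laplace transforms give \eqref{eq:par} in integrated form. This suffices, as
all functions involved are continuous.
\end{proof}

We call a function $p\ge0$ \textbf{unimodal} if $\{p>c\}$ is an interval for
every $c>0$. The next lemma is classical. Section \ref{sec:unimodal} in the
Appendix derives it from \eqref{eq:x} in a few lines.

\begin{lemma}[Unimodality; cf.\ \cite{Wo}]\label{lem:unimodal}
The density of a gamma sum is unimodal.
\end{lemma}

We call $M\in C^2(0,\infty)$ \textbf{peaked} if $M''<0$ at every zero of $M'$.
Then $M'$ has at most one zero, and there is a peak $u_0\in[0,\infty]$ such
that $M'>0$ on $(0,u_0)$ and $M'<0$ on $(u_0,\infty)$.

\begin{lemma}[Exponential averages; cf.\ \cite{Ka}]\label{lem:peaked}
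Let $w>0$ and $p\ge0$ be functions on $(0,\infty)$, with $p$ unimodal and
$p(t)\to0$ as $t\to\infty$. If both integrals in
\[
 M(u):=\int_0^\infty p(t)e^{-t/u}w(t)\,dt\Big/\int_0^\infty e^{-t/u}w(t)\,dt
\]
are positive and finite for all $u>0$, then $M$ is peaked.
\end{lemma}

\begin{proof}
Let $M'(u)=0$ and $c:=M(u)>0$. The function
\[
 N(s):=\int_0^\infty(p(t)-c)e^{-st}w(t)\,dt
 =\bigl(M(1/s)-c\bigr)\int_0^\infty e^{-st}w(t)\,dt
\]
satisfies $N=N'=0$ at $s=1/u$, and $N''(1/u)$ has the sign of $M''(u)$. Since
$p<c$ for large $t$ and $N(1/u)=0$, the interval $\{p>c\}$ is bounded and not
empty. With its endpoints $t_1,t_2$ we get
\[
 N''(1/u)=\int_0^\infty(t-t_1)(t-t_2)(p(t)-c)e^{-t/u}w(t)\,dt<0,
\]
because the integrand is nowhere positive and is negative for large $t$.
\end{proof}

\begin{corollary}\label{cor:peaked}
\begin{enumerate}
\item For every gamma sum and every $x>0$ the function $\varphi(v):=f_v(x)$ is
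 peaked.
\item For every $x>1$ the function $u\mapsto\Prob(G_u\ge x)$ is peaked.
\end{enumerate}
\end{corollary}

\begin{proof}
For the first claim take $w=1$ and $p(t)=f(x-t)$.

For the second, the density of $G_u$ is proportional to $y^{-1}e^{-T(y)/u}$
with $T(y):=y-1-\log y$. For $t>0$ let $y_-<1<y_+$ be the solutions of
$T(y)=t$. On both branches $|dy|/y=dt/|y-1|$. Hence $\Prob(G_u\ge x)=M(u)$ with
\[
 w(t)=\frac1{y_+-1}+\frac1{1-y_-},\qquad
 p(t)=\begin{cases}0,&t<T(x),\\[2pt]
 \dfrac{1-y_-}{y_+-y_-},&t\ge T(x).\end{cases}
\]
The gap $\ell:=y_+-y_-=\log(y_+/y_-)$ increases to $\infty$ with $t$, and
$y_-=\ell/(e^\ell-1)$. So for $t\ge T(x)$ we have $p=1/\ell-1/(e^\ell-1)$. This
decreases to $0$, its derivative in $\ell$ being
$(2\sinh(\ell/2))^{-2}-\ell^{-2}<0$. Thus Lemma \ref{lem:peaked} applies.
\end{proof}

From now on $\varphi$ denotes this function for the gamma sum and the point $x$
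under consideration. It is continuous on $[0,\infty)$, with $\varphi(0)=f(x)$.

\begin{proposition}[Equal scales are extremal]\label{prop:extremal}
Let $X$ be a gamma sum with mean one and scales at most $\theta$. For each
$x>0$ there is $u\in(0,\theta]$ with $\Prob(X\ge x)\le\Prob(G_u\ge x)$.
\end{proposition}

\begin{proof}
Let $\varepsilon$ be the smallest scale of $X$. Keep the means $m_i$ fixed, so
that $a_i=m_i/u_i$, and replace $X$ by a maximizer of $\Prob(X\ge x)$ over
$(u_1,\dots,u_n)\in[\varepsilon,\theta]^n$. By \eqref{eq:par} the derivative in
the $i$-th coordinate is
\begin{equation}\label{eq:Psi}
 \frac{m_i}{u_i^2}\,\Psi(u_i),\qquad\text{where}\quad
 \Psi(u):=u\varphi(u)-\int_0^u\varphi(v)\,dv.
\end{equation}
We have $\Psi(0)=0$ and $\Psi'(u)=u\varphi'(u)$. So $\Psi$ is positive up to
the peak of $\varphi$ and strictly decreasing beyond it.

Suppose $u_i<u_j$. Then $u_i$ may be increased and $u_j$ may be decreased, so
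maximality gives $\Psi(u_i)\le0\le\Psi(u_j)$. But $\Psi(u_i)\le0$ places $u_i$
beyond the peak, whence $\Psi(u_j)<0$, a contradiction. Therefore all scales
have a common value $u$, and the maximizer has the law of $G_u$.
\end{proof}

\begin{proposition}[Quotient of the tails]\label{prop:ratio}
Let $X$ be a gamma sum with mean one and scales at most $\theta$. Then
$\Prob(X\ge x)/\Prob(G_\theta\ge x)$ is non-increasing on $[1,\infty)$.
\end{proposition}

\begin{proof}
Fix $x\ge1$ and put $d_i:=m_i(\varphi(u_i)-\varphi(0))$. By \eqref{eq:x},
$\sum_id_i=(x-1)f(x)\ge0$. Let $v$ be the largest $u_i$ with $d_i\ge0$. Then
$d_i<0$ for $u_i>v$ and, as $\varphi$ is peaked, $d_i\ge0$ for $u_i\le v$. The
density $g$ of $G_\theta$ satisfies $(xg)'=(1-x)g/\theta$. Using \eqref{eq:x}
again,
\[
 -xf\Bigl(\log\frac fg\Bigr)'=-(xf)'-\frac{(x-1)f}{\theta}
 =\sum_i\Bigl(\frac1{u_i}-\frac1\theta\Bigr)d_i
 \ge\Bigl(\frac1v-\frac1\theta\Bigr)\sum_id_i\ge0 .
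\]
So $f/g$ is non-increasing on $[1,\infty)$. The same follows for the quotient
of the tails, which equals $\E\bigl((f/g)(G_\theta)\mid G_\theta\ge x\bigr)$.
\end{proof}

\section{Gaussian quadratic forms}

The difference $\Prob(Z_1^2\ge x)-e^{-x}$ is negative at $x=1$ and positive at
$x=1.5365$, see Section \ref{sec:xstar} in the Appendix. Hence there is a
number $x_*$ with
\begin{equation}\label{eq:xstar}
 1<x_*<1.5365,\qquad\Prob(Z_1^2\ge x_*)=e^{-x_*}.
\end{equation}

\begin{theorem}[Tail estimate; {\cite[Theorem 2.1]{BB}}]\label{thm:tail}
Let $Q=\sum_{i\in\N}\alpha_iZ_i^2$ with independent standard normal $Z_i$,
where $0\le\alpha_i\le\alpha\le1$ and $\sum_{i\in\N}\alpha_i=1$. Then
\begin{equation}\label{eq:tail}
 \Prob(Q\ge x)\le\Prob\bigl(\alpha Y_{1/\alpha}\ge x\bigr)
\end{equation}
for all $x\ge x_*$, and in particular for all $x\ge1.5365$.
\end{theorem}

\begin{remark}\label{rem:tail}
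\begin{enumerate}
\item The form $Q$ has no atoms, since it has an independent summand with a
 density. So both sides of \eqref{eq:tail} are continuous in $x$, and there is
 a least $x_0\ge0$ from which on \eqref{eq:tail} holds. Its supremum
 $x_0^\star(\alpha)$ over the admissible coefficients is at most $x_*$. This is
 the formulation of \cite{BB}.
\item For the same reason $\Prob(\sum_{i=1}^n\alpha_iZ_i^2\ge x)$ is continuous
 on the closed simplex $\alpha_i\ge0$, $\sum_{i=1}^n\alpha_i=1$.
\item A finite form with positive coefficients is a gamma sum with shapes
 $\frac12$ and scales $2\alpha_i$. The variables $\alpha Y_{1/\alpha}$,
 $\frac12(Z_1^2+Z_2^2)$ and $Z_1^2$ have the laws of $G_{2\alpha}$, $G_1$ and
 $G_2$, and $G_1$ is standard exponential.
\end{enumerate}
\end{remark}

\begin{lemma}[Forms with two terms]\label{lem:two}
Let $0<x<2$ and
$F(\rho):=\Prob\bigl(\frac{1+\rho}2Z_1^2+\frac{1-\rho}2Z_2^2\ge x\bigr)$. Then
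$F(\rho)\le\max\{F(0),F(1)\}$ for $0<\rho<1$.
\end{lemma}

\begin{proof}
By \eqref{eq:par}, $2F'(\rho)=\varphi(1+\rho)-\varphi(1-\rho)$. Adding the two
identities in \eqref{eq:x} therefore gives $\rho F'(\rho)=x(f(x)+f'(x))$. In
\eqref{eq:density} we may take $D_1=\frac12(1+\cos\omega)$ with $\omega$
uniform on $(0,\pi)$, so that
\[
 f(x)=\frac{e^{-x/(1-\rho^2)}}{\sqrt{1-\rho^2}}\,I_0(z),\qquad
 z:=\frac{\rho x}{1-\rho^2},
\]
with the modified Bessel function $I_0(z)=\E e^{z\cos\omega}$. Setting
$R:=I_0'/I_0$ we obtain
\[
 F'(\rho)=\frac{xf(x)}{1-\rho^2}\,\Delta(\rho),\qquad\Delta(\rho):=R(z)-\rho.
\]
As $R(z)\sim z/2$ at $0$ and $x<2$, the function $\Delta$ is negative for small
$\rho>0$. Bessel's equation reads $R'=1-R^2-R/z$, so at each zero of $\Delta$
in $(0,1)$
\begin{equation}\label{eq:Delta}
 \Delta'(\rho)=(1-\rho^2)\Bigl(1-\frac1x\Bigr)
 \frac{x(1+\rho^2)}{(1-\rho^2)^2}-1=\frac{x(1+\rho^2)-2}{1-\rho^2}.
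\end{equation}
If the claim failed, $\Delta$ would be positive at some point and negative at a
later one. Then $\{\Delta>0\}$ would have a component $(\rho_1,\rho_2)$ with
$0<\rho_1<\rho_2<1$ and $\Delta'(\rho_1)\ge0\ge\Delta'(\rho_2)$. This is
impossible, since the last numerator in \eqref{eq:Delta} is strictly increasing
in $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tail}]
It suffices to treat finite forms. Indeed, with a further independent standard
normal variable $Z_0$, the forms
$\sum_{i\le n}\alpha_iZ_i^2+(\sum_{i>n}\alpha_i)Z_0^2$ satisfy the assumptions
for large $n$ and converge almost surely to $Q$, which has no atoms. By
Proposition \ref{prop:ratio} with $\theta=2\alpha$ it also suffices to treat
$x=x_*$.

The function $h(u):=\Prob(G_u\ge x_*)$ is peaked, and $h(1)=h(2)$ by
\eqref{eq:xstar}. So its peak lies in $(1,2)$. Hence $h$ is strictly increasing
on $(0,1]$, and $h\ge h(1)$ on $[1,2]$. We have to show
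$\Prob(Q\ge x_*)\le h(2\alpha)$.

If $\alpha\le\frac12$, Proposition \ref{prop:extremal} gives $u\le2\alpha\le1$
with $\Prob(Q\ge x_*)\le h(u)\le h(2\alpha)$.

If $\alpha>\frac12$, then $h(2\alpha)\ge h(1)$, and it is enough to prove
$\Prob(Q\ge x_*)\le h(1)$ for every finite form with mean one. Suppose that the
maximum of this probability over some simplex of coefficients exceeds $h(1)$.
Take a maximizer, delete its zero coefficients and denote its scales by
$u_1\ge\dots\ge u_n>0$, so that $\sum_iu_i=2$. By Lemma \ref{lem:two} and
$h(1)=h(2)$ we have $n\ge3$. By the case $\alpha=\frac12$ we have $u_1>1$, and
thus $u_1>u_2$.

By \eqref{eq:par}, Lagrange's condition is $\varphi(u_1)=\dots=\varphi(u_n)$. A
peaked function takes a value at most once on each side of its peak. Therefore
$u_2=u_3$ and $\varphi'(u_2)>0$. Now replace the scales $u_2,u_3$ by
$u_2+t,u_2-t$, keeping all shapes equal to $\frac12$, and let $\varphi_t$
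belong to the resulting form. The derivative of the probability in $t$ is
\[
 \tfrac12\bigl(\varphi_t(u_2+t)-\varphi_t(u_2-t)\bigr).
\]
It is positive for small $t>0$, because $\varphi_t'(v)$ is continuous in
$(t,v)$ by \eqref{eq:density} and positive at $(0,u_2)$. This contradicts
maximality.
\end{proof}

\section{Examples and discussions}

The following two observations on the threshold are not needed for the proof.

\begin{example}[The constant $x_*$ is optimal]
Let $Q=\frac12(Z_1^2+Z_2^2)$ and $1\le x<x_*$. By Section \ref{sec:xstar},
\eqref{eq:tail} fails at $x$ for $\alpha=1$, and by continuity also for all
$\alpha$ close to $1$. Hence $x_0^\star(\alpha)\to x_*$ as $\alpha\uparrow1$.

This affects a supplement to the theorem in \cite[Remark 2.2]{BB}, where
$x_0^\star(\alpha)$ is said to be at most the crossing point of the tails of
$Y_k/k$ and $Y_{k+1}/(k+1)$, $k=\lceil1/\alpha\rceil$. For
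$\frac12\le\alpha<1$ these are the tails of $G_1$ and $G_{2/3}$. They cross
strictly to the left of $x_*$, by $h(\frac23)<h(1)$ and Proposition
\ref{prop:ratio}. So that supplement does not hold for $\alpha$ slightly below
$1$.
\end{example}

\begin{example}[A smaller threshold for small $\alpha$]
Let $0<u\le\theta$ and $x\ge1+\theta$. For the gamma sum $G_u$, differentiation
of \eqref{eq:fv} gives $u\varphi'(u)=g_2(x)-g_1(x)$, where $g_j$ is the gamma
density with scale $u$ and shape $1/u+j$. Since $g_2(x)/g_1(x)=x/(1+u)\ge1$, we
get $\varphi'(u)\ge0$ and thus $\Psi(u)>0$. By \eqref{eq:Psi},
$u\mapsto\Prob(G_u\ge x)$ increases on $(0,\theta]$. Now Proposition
\ref{prop:extremal} yields
\[
 \Prob(X\ge x)\le\Prob(G_\theta\ge x),\qquad x\ge1+\theta,
\]
for every gamma sum $X$ with mean one and scales at most $\theta$. In
particular $x_0^\star(\alpha)\le\min\{x_*,1+2\alpha\}$. For the comparison of
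the upper tail with the gamma law, $1+\theta$ is the threshold predicted in
\cite[Conjecture 3]{Ha}. The other assertions of that conjecture are not
addressed here.
\end{example}

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:unimodal}}\label{sec:unimodal}

We adapt the classical argument for self-decomposable laws on the half-line,
cf.\ \cite{Wo} and \cite[Section 53]{Sa}.

\begin{proof}
By \eqref{eq:x},
\begin{equation}\label{eq:logder}
 \frac{xf'(x)}{f(x)}=A-1-\sum_ia_i\frac{f_{u_i}(x)}{f(x)}.
\end{equation}
If $A\le1$, then $f$ decreases on $(0,\infty)$. If $A>1$, then
\eqref{eq:density} shows that $f'$ is positive near $0$ and has isolated zeros.
Suppose that $f'$ changes sign at least twice, first at $x_1$ and next at
$x_2$. Then $f$ is non-decreasing on $(-\infty,x_1]$ and strictly decreasing on
$[x_1,x_2]$. It follows that
\[
 \frac{f(x_2-t)}{f(x_2)}\ge\frac{f(x_1-t)}{f(x_1)},\qquad t>0.
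\]
Indeed, for $t\le x_2-x_1$ the left side exceeds $1$ and the right side does
not. For larger $t$ we have $f(x_2-t)\ge f(x_1-t)$ and $f(x_2)<f(x_1)$.
Integration gives $f_v(x_2)/f(x_2)>f_v(x_1)/f(x_1)$ for all $v>0$. So
\eqref{eq:logder} cannot vanish at both $x_1$ and $x_2$, a contradiction.
\end{proof}

\subsection{Notes on $x_*$}\label{sec:xstar}

Let $\delta(x):=1-\Prob(Z_1^2<x)-e^{-x}$. On $[1,2]$ we have $e^x<2\pi x$, so
$\delta'(x)=e^{-x}-e^{-x/2}/\sqrt{2\pi x}>0$. On this interval the series
\[
 \Prob(Z_1^2<x)=\sqrt{\frac{2x}{\pi}}\sum_{k\ge0}\frac{(-x/2)^k}{k!\,(2k+1)},
 \qquad e^{-x/2}=\sum_{k\ge0}\frac{(-x/2)^k}{k!}
\]
alternate with non-increasing terms. At $x=1$, two terms give
$\Prob(Z_1^2<1)>0.66$. Since $e^{-1}>0.36$, we get $\delta(1)<0$. At
$x=1.5365$, the partial sums up to $k=8$ are upper bounds and give
\[
 \Prob(Z_1^2<x)<0.989023\cdot0.793572<0.784861,\qquad
 e^{-x}<0.463825^2<0.215134 .
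\]
Hence $\delta(1.5365)>0$. Thus $\delta$ has exactly one zero $x_*$ in $[1,2]$,
this zero satisfies \eqref{eq:xstar}, and $\delta<0$ on $[1,x_*)$.

\end{document}
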